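# When Does a Polya Tree Distribution Have a Mean?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr P$ be a Polya tree with positive parameters and predictive distribution $Q$. A function that is integrable under $Q$ is almost surely integrable under $\mathscr P$. The trees for which the converse holds are identified. For trees whose Beta parameters $a_m$ depend only on the level $m$, almost sure integrability is shown to be decided by the $Q$-distribution of the integrand in exactly two cases. In one the criterion is a first moment. In the other it extends the logarithmic moment condition for Dirichlet processes. For a class of the remaining sequences that includes $a_m=cm^\gamma$, $\gamma\le 1$, a necessary and sufficient series test is given for monotone integrands. If also $2a_{m+1}\ge a_m+1$ for large $m$, a rearrangement inequality shows that the test is necessary for all integrands.

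*Key words and phrases.* Nonparametric Bayes, Dirichlet processes, random means, integral tests, rearrangements.

## 1. Introduction

Lavine [(1992), Theorem 1] observed that if $\mathscr P$ is a Polya tree, $Q=\mathrm E[\mathscr P]$ and $\int|Z|\,dQ<\infty$, then $\int|Z|\,d\mathscr P<\infty$ with probability 1. For Dirichlet processes, which are Polya trees, much less is needed. The exact condition there is $\int\log(1+|Z|)\,dQ<\infty$ [Feigin and Tweedie (1989); see also Doss and Sellke (1982)]. We ask what takes its place for other Polya trees, and whether the answer can be read from the predictive distribution of $Z$ at all.

We use Lavine's notation. Put $E=\{0,1\}$ and $E^*=\bigcup_m E^m$. Let $\{B_\varepsilon:\varepsilon\in E^*\}$ be a binary tree of sets generating the $\sigma$-field of $\Omega=B_\varnothing$. A random probability measure $\mathscr P$ is a Polya tree if the ratios $Y_\varepsilon=\mathscr P(B_{\varepsilon0})/\mathscr P(B_\varepsilon)$ are independent and $\mathrm{Beta}(\alpha_{\varepsilon0},\alpha_{\varepsilon1})$. Throughout, $0<\alpha_\varepsilon<\infty$.

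**DEFINITION 1.** $\mathscr L$ is the class of measurable real functions $Z$ such that $\int|Z|\,d\mathscr P<\infty$ with probability 1. The tree is *homogeneous* if $\alpha_\varepsilon=a_m$ for all $\varepsilon\in E^m$ and $m\ge1$.

All the trees in Lavine's examples are homogeneous. Three facts will be used without further comment.

1. The event $\int|Z|\,d\mathscr P<\infty$ holds exactly when $Z$ is integrable under each $\mathscr P(\cdot\mid B_\varepsilon)$, $\varepsilon\in E^m$. It is therefore a tail event and has probability 0 or 1. For the same reason, changing finitely many parameters does not change $\mathscr L$.
2. Every measurable function depends only on the branch $\varepsilon_1\varepsilon_2\cdots$ of its argument, so we may take $\Omega=E^{\mathbb N}$. A $Q$-null set is almost surely $\mathscr P$-null.
3. In a homogeneous tree $U=\sum_j\varepsilon_j2^{-j}$ is uniform under $Q$. If the partitions are the canonical ones, given by the dyadic quantiles of a continuous distribution function $G$ on $\mathbb R$, then $\theta=G^{-1}(U)$ almost everywhere. So the mean of $\mathscr P$ is the integral of a monotone function of $U$.

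Theorem 1 identifies all Polya trees for which $\mathscr L=L^1(Q)$. Theorem 2 lists all homogeneous trees for which membership in $\mathscr L$ depends only on the distribution of $Z$, and gives the criterion for each. For example, if $a_m=c\rho^{-m}$ with $\rho>1$, the criterion is
$$\int\{\log(1+|Z|)\}^{\log2/\log\rho}\,dQ<\infty ,$$
and $\rho=2$ is the Feigin–Tweedie theorem. For constant $a_m$, or $a_m=2m$, there is no criterion of this kind. Under a growth condition satisfied by these trees, Theorem 3 decides exactly when the mean exists, with no regularity imposed on the tails of $G$. Theorem 4 and its corollary determine, when $2a_{m+1}\ge a_m+1$ for large $m$, everything that the distribution of $Z$ does imply. We do not give a test for an individual nonmonotone $Z$ whose distribution leaves the question open.

Means of random probability measures are surveyed by Lijoi and Prünster (2009). Regazzini, Lijoi and Prünster (2003) give an exact existence criterion for normalized measures with independent increments. Epifani, Lijoi and Prünster (2003) treat processes neutral to the right, and Dolera and Favaro (2026) is a recent study of the Pitman–Yor process. Those measures are built from Poisson processes, whereas a general Polya tree is not. For Polya trees other than Dirichlet processes we know of no earlier necessary and sufficient condition.

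## 2. Theory

The letters $c$ and $C$ denote positive constants that may depend on the tree and change from line to line. We use the Paley–Zygmund inequality $\Pr[\xi\ge \mathrm E\xi/2]\ge(\mathrm E\xi)^2/(4\mathrm E\xi^2)$ for $\xi\ge0$. We also use the *averaging bound*: a weighted average of indicators, each of an event of probability at least $p$, is at least $p/2$ with probability at least $p/2$.

### 2.1. *The first moment.*

In this subsection the tree need not be homogeneous. Put $R_\varepsilon=\mathscr P(B_\varepsilon)/Q(B_\varepsilon)$ and, for $\varepsilon\in E^m$,
$$\kappa_\varepsilon=\mathrm E R_\varepsilon^2=\prod_{j=1}^m\frac{\alpha_{\varepsilon_1\cdots\varepsilon_{j-1}0}+\alpha_{\varepsilon_1\cdots\varepsilon_{j-1}1}}{\alpha_{\varepsilon_1\cdots\varepsilon_j}}\cdot\frac{\alpha_{\varepsilon_1\cdots\varepsilon_j}+1}{\alpha_{\varepsilon_1\cdots\varepsilon_{j-1}0}+\alpha_{\varepsilon_1\cdots\varepsilon_{j-1}1}+1}.$$
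This is the product in condition (v) of Lavine's Theorem 6, where it is used to obtain continuous predictive densities. It also decides whether his Theorem 1 has a converse.

**THEOREM 1.** *$\mathscr L=L^1(Q)$ if and only if $\sup_\varepsilon\kappa_\varepsilon<\infty$.*

**PROOF.** Suppose $\kappa_\varepsilon\le M$ for all $\varepsilon$. If $Z\ge0$ is constant on the cells of some level, Minkowski's inequality gives $\mathrm E(\int Z\,d\mathscr P)^2\le M(\int Z\,dQ)^2$. Approximation in $L^1(Q)$ and Fatou's lemma extend this to all integrable $Z\ge0$. Hence
$$\Pr\Big[\int Z\,d\mathscr P\ge\tfrac12\int Z\,dQ\Big]\ge\frac1{4M}.$$
Applying this to $|Z|\wedge k$ and letting $k\to\infty$ shows that $Z\notin L^1(Q)$ implies $Z\notin\mathscr L$.

For the converse we use square roots, as in Kakutani (1948). Let $Y$ be $\mathrm{Beta}(a,b)$, let $\chi(s)=\log \mathrm EY^s$, and let $\psi$ be the digamma function. Since $\chi''(s)=\psi'(a+s)-\psi'(a+b+s)$ is decreasing,
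$$\chi(1)-2\chi(\tfrac12)=\frac14\int_0^1\!\!\int_0^1\chi''\Big(\frac{x+y}2\Big)dx\,dy\ge\frac14\{\chi(2)-2\chi(1)\}.$$
Summing along a branch gives $\mathrm ER_\varepsilon^{1/2}\le\kappa_\varepsilon^{-1/8}$. If the $\kappa_\varepsilon$ are unbounded, choose $\varepsilon(k)$ with $\mathrm ER_{\varepsilon(k)}^{1/2}\le2^{-k}$ and put $Z=\sum_k1_{B_{\varepsilon(k)}}/Q(B_{\varepsilon(k)})$. Then $\int Z\,dQ=\infty$ and $\mathrm E(\int Z\,d\mathscr P)^{1/2}<\infty$. The set $\{Z=\infty\}$ is almost surely $\mathscr P$-null, hence $Q$-null, and we redefine $Z$ to be 0 there. □

For a homogeneous tree $\kappa_\varepsilon=\prod_{j\le m}\{1+1/(2a_j+1)\}$. The condition then becomes $\sum1/a_j<\infty$, which is Kraft's (1964) condition for absolute continuity.

### 2.2. *Moment criteria.*

From now on the tree is homogeneous. Let $n(t)$ be the number of $j$ with $ta_j\ge1$. Call $(a_j)$ *lacunary* if $n(t)$ is finite for every $t$ and
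$$D=\sup_{t\ge1}\Big\{\sum_{j\le n(t)}\min\Big(1,\frac1{ta_j}\Big)+\sum_{j>n(t)}\min(1,ta_j)\Big\}<\infty.\tag{1}$$
A lacunary sequence is summable. It satisfies $n(2t)\le n(t)+2D$ for $t\ge1$, because each $j$ with $1/2\le ta_j<1$ contributes at least $1/2$ to (1). A nonincreasing sequence is lacunary exactly when there is a $k$ with $a_{j+k}\le a_j/2$ for all $j$.

**THEOREM 2.** *Let the tree be homogeneous.*

(i) *If $\sum1/a_j<\infty$, then $Z\in\mathscr L$ if and only if $\int|Z|\,dQ<\infty$.*

(ii) *If $(a_j)$ is lacunary, then $Z\in\mathscr L$ if and only if*
$$\int2^{\,n(\log(1+|Z|))}\,dQ<\infty.\tag{2}$$

(iii) *In every other case there are nonnegative $Z\in\mathscr L$ and $Z'\notin\mathscr L$ with the same distribution under $Q$.*

The proof needs one construction for nonsummable sequences and another for summable ones.

**LEMMA 1.** *If $\sum a_j=\infty$, every distribution on $[0,\infty)$ with infinite mean is the $Q$-distribution of some $Z\notin\mathscr L$.*

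**PROOF.** Put $U_\ell=\sum_j\varepsilon_{\ell+j}2^{-j}$. If $A$ is a finite union of cells and $g$ is bounded and measurable, then
$$\int_Ag(U_\ell)\,d\mathscr P-\mathscr P(A)\int_0^1g\longrightarrow0\quad\text{in }L^2\text{ as }\ell\to\infty.\tag{3}$$
Indeed, the subtrees below level $\ell$ are independent, so for large $\ell$ the second moment is at most a constant times
$$\mathrm E\sum_{\varepsilon\in E^\ell}\mathscr P(B_\varepsilon)^2=\prod_{j\le\ell}\frac{a_j+1}{2a_j+1}\longrightarrow0 .$$

Let $f$ be the quantile function of the given distribution. Start with $A_0=\Omega$ and $k_0=0$. Suppose $A_i$ is a finite union of cells with $Q(A_i)=2^{-k_i}$. The function $g(u)=f(1-2^{-k_i}+2^{-k_i}u)$ has infinite integral, and $\mathscr P(A_i)>0$. Choose $k\ge1$ so that $\mathscr P(A_i)\int_0^{1-2^{-k}}g\ge2$ with probability at least $3/4$.

For a large $\ell$, let $A_{i+1}$ be the part of $A_i$ on which digits $\ell+1,\dots,\ell+k$ all equal 1. Put $k_{i+1}=k_i+k$ and $Z=g(U_\ell)$ on $A_i\setminus A_{i+1}$. By (3), $\ell$ can be chosen so that $\int_{A_i\setminus A_{i+1}}Z\,d\mathscr P\ge1$ with probability at least $1/2$.

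On $A_i\setminus A_{i+1}$, $Z$ is distributed as $f$ is on $(1-2^{-k_i},1-2^{-k_{i+1}})$. Thus $Z$ has the given distribution. With probability at least $1/2$, infinitely many of these integrals are at least 1. □

Let $Y_j$ be independent $\mathrm{Beta}(a_j,a_j)$ variables, and put $V_j=\min(Y_j,1-Y_j)$ and $T_m=Y_1\cdots Y_m$. The mass of a cell of level $m$ is distributed as $T_m$. From $\psi'(x)=\sum_{k\ge0}(k+x)^{-2}$ we get
$$\begin{gathered}\mathrm E[-\log Y_j]=\psi(2a_j)-\psi(a_j)\in\Big[\frac1{2a_j},\ \frac1{2a_j}+\log2\Big],\\ \sigma_j^2:=\operatorname{var}\log Y_j=\psi'(a_j)-\psi'(2a_j)\asymp a_j^{-1}+a_j^{-2}.\end{gathered}\tag{4}$$

Now suppose $\sum a_j<\infty$. Then, for $0<s\le1$,
$$\mathrm E[-\log V_j]\ge\frac1{2a_j},\qquad \mathrm E\log^2V_j\le\frac C{a_j^2},\qquad \mathrm EV_j^s\le\frac{4a_j}s.\tag{5}$$
The first two bounds follow from (4). The last is trivial if $a_j>1$. If $a_j\le1$, then $\Gamma(2a_j)/\Gamma(a_j)^2\le a_j$, so the density of $V_j$ at $v$ is at most $4a_j/v$, and the bound follows.

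We separate the masses of the atoms of $\mathscr P$ from their locations. Let $\mathscr P^\circ$ give $B_{\varepsilon1}$ a fraction of the mass of $B_\varepsilon$ distributed as $V_j$, for $\varepsilon\in E^{j-1}$, independently over $\varepsilon$. Let $\eta_\varepsilon$ be independent fair bits, independent of $\mathscr P^\circ$, and define a random bijection of $E^{\mathbb N}$ by
$$\varphi(x)_j=x_j+\eta_{x_1\cdots x_{j-1}}\pmod2 .$$
This is the nested scrambling of Owen (1995). Given the variables at earlier levels, the splits of $\mathscr P^\circ\circ\varphi^{-1}$ at level $j$ are independent and $\mathrm{Beta}(a_j,a_j)$. So we may take $\mathscr P=\mathscr P^\circ\circ\varphi^{-1}$.

For a finite set $S$ of levels, let $x_S$ be its indicator sequence, $\theta_S=\varphi(x_S)$ and $w_S=\mathscr P^\circ\{x_S\}=\mathscr P\{\theta_S\}$. The $\theta_S$ are distinct, each has distribution $Q$, and the family $(\theta_S)$ is independent of $(w_S)$. The mass $w_S$ is distributed as $\prod_{j\in S}V_j\prod_{j\notin S}(1-V_j)$. Since $\mathrm E[-\log(1-V_j)]\le2\mathrm EV_j\le8a_j$,
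$$\mathrm E[-\log w_S]\le C\Big(1+\sum_{j\in S}1/a_j\Big).\tag{6}$$

**PROOF OF THEOREM 2.** Part (i) follows from Theorem 1.

*Part* (ii). Take $Z\ge0$. For a fixed $K>0$ and $k\ge0$, put $A_k=\{K2^k<\log Z\le K2^{k+1}\}$ and $n_k=n(2^k)$. Because $n(2t)-n(t)$ is bounded, (2) is equivalent, for every $K$, to
$$\sum_k2^{n_k}Q(A_k)<\infty.\tag{7}$$

Suppose (7) holds. For $t\ge1$, (5) gives
$$1\le2\mathrm EY_j^{1/t}=\mathrm E[V_j^{1/t}+(1-V_j)^{1/t}]\le1+\min(1,4ta_j).$$
If $A$ is a finite union of cells, subadditivity of $x^{1/t}$ therefore yields
$$\mathrm E\min\{1,e^t\mathscr P(A)\}\le e\,\mathrm E\mathscr P(A)^{1/t}\le e\,Q(A)\prod_j2\mathrm EY_j^{1/t}\le e^{1+4D}2^{n(t)}Q(A).$$
The inequality between the two ends extends to measurable $A$ by approximation in $Q$-measure. Take $K=1/2$, $t=2^k$ and $A=A_k$, and sum over $k$. We find that $\sum_k\min\{1,\int_{A_k}Z\,d\mathscr P\}$ has finite mean. Since $Z$ is bounded off $\bigcup A_k$, it belongs to $\mathscr L$.

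Suppose (7) fails. Let $J_k=\{j\le n_k:2^ka_j\ge1\}$. By (1), $|J_k|\ge n_k-D$ and $\sum_{J_k}1/a_j\le D2^k$. By (6) and Markov's inequality we can fix $K$ so that
$$\Pr[w_S\ge e^{-K2^k}]\ge\tfrac12\qquad\text{for all }k\text{ and all }S\subset J_k .$$
Let $N$ count the pairs $(k,S)$ with $k\le L$, $S\subset\{1,\dots,n_k\}$ and $\theta_S\in A_k$. Let $N'$ count those for which also $S\subset J_k$ and $w_S\ge e^{-K2^k}$. With $\Lambda=\sum_{k\le L}2^{n_k}Q(A_k)$, we have
$$\int Z\,d\mathscr P\ge N',\qquad \mathrm EN'\ge2^{-D-1}\Lambda .$$

To bound the second moment, fix $S\subset\{1,\dots,m\}$ and $i\le m$. There are $2^{m-i}$ sets $S'\subset\{1,\dots,m\}$ that first differ from $S$ at $i$. Given $\theta_S$, each such $\theta_{S'}$ is uniform on the sibling of the level $i$ cell containing $\theta_S$. These siblings are disjoint for different $i$, so
$$\sum_{S'\subset\{1,\dots,m\},\ S'\ne S}\Pr[\theta_{S'}\in A\mid\theta_S]\le2^mQ(A).$$
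Apply this to pairs $(k,S)$, $(l,S')$ with $n_k\le n_l=m$. As the $A_k$ are disjoint, $S=S'$ forces $k=l$. Hence $\mathrm EN'^2\le \mathrm EN^2\le\Lambda+\Lambda^2$. Letting $L\to\infty$ in the Paley–Zygmund inequality shows that $Z\notin\mathscr L$.

*Part* (iii). If $\sum a_j=\sum1/a_j=\infty$, Theorem 1 gives a nonnegative $Z\in\mathscr L$ with infinite $Q$-mean, and Lemma 1 gives $Z'$. So let $(a_j)$ be summable and not lacunary.

We claim that for each $\delta>0$ there are an integer $m\ge1/\delta$, a number $u$, and a finite family $\mathscr S$ of at least $2^m$ finite sets of levels, such that
$$\mathrm E\min(1,e^uT_m)\le\delta,\qquad\Pr[w_S\ge e^{-u}]\ge\tfrac12\quad(S\in\mathscr S).\tag{8}$$
Let $\Delta(t)=\{j:t\le1/a_j<2t\}$. There are two cases.

*Case 1: $|\Delta(t)|$ is bounded.* Summing geometric series gives
$$\sum_{ta_j\ge1}\frac1{ta_j}+\sum_{ta_j<1}ta_j\le C.$$
The expression in braces in (1) is thus at most $C+2d(t)$, where $d(t)=\#\{j\le n(t):ta_j<1\}$. So $d(t)$ is unbounded on $t\ge1$.

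Take $m=n(t)\ge d(t)$, let $\mathscr S$ consist of all subsets of $\{j:ta_j\ge1\}$, and put $u=Kt$. By (6), the second part of (8) holds for a large $K$ not depending on $t$. When $ta_j<1$, (4) and the Paley–Zygmund inequality give $\Pr[-\log Y_j\ge t/4]\ge c$. Hence $-t^{-1}\log T_m\to\infty$ in probability as $d(t)\to\infty$, which gives the first part.

*Case 2: $|\Delta(t)|$ is unbounded.* Given $L$, choose $t$ with $|\Delta(t)|\ge2L$. List the levels in order of decreasing $a_j$, and let $J$ be the initial segment that contains exactly $L$ members of $\Delta(t)$. Put
$$m=|J|,\qquad s^2=\sum_Ja_j^{-2},\qquad\gamma_j=\mathrm E[-\log V_j],\qquad g=\tfrac12\sum_J\gamma_j,\qquad u=g-Ks .$$
Since $s^2\ge Lt^2$ and $t\ge1/(2\max a_j)$, we have $s\to\infty$ and $t/s\to0$ as $L\to\infty$.

The distribution of $V_j$ has monotone likelihood ratio in $a_j$, so $V_j$ increases stochastically with $a_j$. Hence $T_m$ is stochastically smaller than $\prod_JV_j^{\eta_j}$, where the $\eta_j$ are independent fair bits. The negative logarithm of this product has mean $g$ and, by (5), variance at most $Cs^2$. Chebyshev's inequality gives
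$$\mathrm E\min(1,e^uT_m)\le CK^{-2}+e^{-Ks/2}.$$

Next, $\sum_J\eta_j\gamma_j$ has variance at least $s^2/16$, and its summands are at most $Ct=o(s)$. By the central limit theorem there is an integer $k$, depending only on $K$, such that for large $L$ at least $2^{m-k}$ sets $S_1\subset J$ satisfy $\sum_{S_1}\gamma_j\le g-2Ks$. Choose $k$ levels in $\Delta(t)\setminus J$. Let $\mathscr S$ consist of the unions $S$ of such an $S_1$ with any subset of these $k$ levels.

The contribution of $S_1$ to $-\log w_S$ has mean at most $g-2Ks$ and variance at most $Cs^2$. The remainder is nonnegative with mean at most $C(kt+1)=o(s)$. Taking $K$ large, and then $L$ large, proves (8).

Given (8), choose $\ell$ beyond all levels occurring in $\mathscr S$. Let $A$ be the set on which digits $\ell+1,\dots,\ell+m$ all equal 1. The events $\theta_S\in A$, $S\in\mathscr S$, are independent and have probability $Q(A)=2^{-m}$. By the averaging bound, with probability at least $1/4$ at least $2^m/4$ of the $w_S$ are $e^{-u}$ or more. Therefore
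$$\Pr[e^u\mathscr P(A)\ge1]\ge c_0:=\tfrac14(1-e^{-1/4}).\tag{9}$$
In particular $e^u\ge c_02^m$.

We can thus choose $(m_i,u_i,A_i)$, with $\delta\le2^{-i}$ at the $i$th step, so that $m_i$ and $u_i$ increase strictly. Let $Z=e^{u_i}$ on the cell $B_{1\cdots10}$ of level $m_i$, for each $i$, and let $Z=0$ elsewhere. By (8), $Z\in\mathscr L$.

Since $Q$ is nonatomic, the disjoint sets $A_i\setminus\bigcup_{l>i}A_l$ can be enlarged to disjoint sets of measures $2^{-m_i}$. Let $Z'=e^{u_i}$ on the $i$th of these, and 0 elsewhere. Then $Z'$ has the distribution of $Z$. Almost every point lies in only finitely many $A_l$, so $Z'\ge e^{u_i}$ almost everywhere on $A_i$. Also $\mathscr P(A_i)\to0$ almost surely. If $Z'$ were in $\mathscr L$, we would have $e^{u_i}\mathscr P(A_i)\le\int_{A_i}Z'\,d\mathscr P\to0$ almost surely, contrary to (9). □

### 2.3. *Monotone integrands.*

Let $f\ge0$ be nondecreasing on $(0,1)$, and put $q_m=f(1-2^{-m})$. Define
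$$\mu_m=\sum_{j\le m}\{\psi(2a_j)-\psi(a_j)\},\qquad v_m=\sum_{j\le m}\sigma_j^2,$$
$$r_m=\sum_{k\ge m}(q_{k+1}-q_k)e^{-\mu_k},\qquad\lambda_m=\max\Big\{2,\frac{\log(1/r_m)}{\sqrt{v_m}}\Big\}.$$
By (4), $v_m\to\infty$ exactly when $\sum1/a_j=\infty$. We assume
$$v_m\to\infty\quad\text{and}\quad\sigma_m^2=O(v_m^{1-\delta})\ \text{ for some }\delta\in(0,1].\tag{10}$$
This holds whenever $\inf a_j>0$ and $\sum1/a_j=\infty$. It also holds for $a_m=cm^\gamma$ with any real $\gamma\le1$.

**THEOREM 3.** *For a homogeneous tree satisfying* (10), *$f(U)\in\mathscr L$ if and only if*
$$\sum_m\frac{\sigma_m^2}{v_m}\,\lambda_me^{-\lambda_m^2/2}<\infty.\tag{11}$$
*Here $\lambda_m=2$ if $r_m=\infty$, and a term with $r_m=0$ is zero.*

The form of (11) is that of the Kolmogorov–Erdős–Feller test [Erdős (1942), Feller (1943)]. That test is usually stated for a monotone standardized boundary, and $\lambda_m$ need not be monotone. We therefore prove the version required, by standard methods. Let $W$ be Brownian motion and $\bar\Phi$ the standard normal tail. For measurable $\lambda:[t_0,\infty)\to[2,\infty)$, with $t_0>0$, put
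$$I(\lambda)=\int_{t_0}^\infty\lambda(t)e^{-\lambda(t)^2/2}\,\frac{dt}t .$$

**LEMMA 2.** (i) *If $I(\lambda)=\infty$, then with positive probability $W(t)>\sqrt t\,\lambda(t)$ for arbitrarily large $t$.*

(ii) *If $I(\lambda)<\infty$ and $h(t)=\sqrt t\,\lambda(t)$ is nondecreasing, then $\lambda(t)\to\infty$, and almost surely $W(t)<h(t)$ for all large $t$.*

**PROOF.** (i) Let
$$N_T=\int_{t_0}^T\lambda(t)^2\,1\{W(t)>\sqrt t\,\lambda(t)\}\,\frac{dt}t .$$
Its mean is finite and tends to infinity. By the Paley–Zygmund inequality it suffices to show that $\mathrm EN_T^2\le C\{\mathrm EN_T+(\mathrm EN_T)^2\}$.

By symmetry consider times $t,t'$ with $x=\lambda(t)\le y=\lambda(t')$. Put $d=|\log(t'/t)|$. The standardized values of $W$ at these times have correlation $\rho=e^{-d/2}$. Let $p$ be the probability that they exceed $x$ and $y$, respectively.

If $\rho xy\le1$, then $\rho\le1/4$, and their joint density at $(x+u,y+v)$, $u,v\ge0$, is at most
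$$C\exp\{-(x^2+y^2)/2-(x-\tfrac12)u-(y-\tfrac12)v\}.$$
Hence $p\le C\bar\Phi(x)\bar\Phi(y)$, and these pairs contribute at most $C(\mathrm EN_T)^2$.

If $\rho xy>1$, we use the sum of the two variables and the fact that $e^{z^2/2}\bar\Phi(z)$ decreases. This gives
$$p\le\bar\Phi\Big(\frac{x+y}{\sqrt{2+2\rho}}\Big)\le\bar\Phi(x)\,e^{-(y-x)}e^{-x^2(1-\rho)/4}.$$
For $d\le1$ it follows that $y^2p\le C\bar\Phi(x)x^2e^{-x^2d/12}$. For $d>1$, multiplying the bound by $\rho xy>1$ gives $y^2p\le C\bar\Phi(x)\rho x^4e^{-x^2/12}\le C\bar\Phi(x)\rho$. Both bounds integrate over $d$ to at most $C\bar\Phi(x)$. So these pairs contribute at most $C\,\mathrm EN_T$.

(ii) On $[t/2,t]$ we have $\lambda\le\sqrt2\,\lambda(t)$, so $I(\lambda)<\infty$ forces $\lambda(t)\to\infty$. Take a grid $T=s_0<\dots<s_n=T'$ and replace $h$ by $h(s_{k-1})$ on $(s_{k-1},s_k]$. Suppose $\max_{[0,T]}W<h(T)$ and $W$ first meets this lower boundary in the $k$th interval. Then its first passage to the level $h(s_{k-1})$ occurs in that interval. The first passage time to $x$ has density $x(2\pi t^3)^{-1/2}e^{-x^2/2t}$. Summing over $k$, refining the grid and letting $T'\to\infty$ gives
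$$\Pr[W(t)\ge h(t)\text{ for some }t\ge T]\le2\bar\Phi(\lambda(T))+\int_T^\infty\lambda e^{-\lambda^2/2}\,\frac{dt}t .$$
The right side tends to zero. □

**PROOF OF THEOREM 3.** Realize $T_m$ as the mass of the cell $B_{1\cdots1}$ of level $m$. Put $X_m=\log T_m+\mu_m$ and $\nu_m=(q_{m+1}-q_m)e^{-\mu_m}$. Then $X_m$ has independent centered increments and variance $v_m$. By monotonicity of $f$,
$$\sum_{m\ge1}\nu_me^{X_m}Y_{m+1}\le\int f(U)\,d\mathscr P\le q_1+\sum_{m\ge1}\nu_me^{X_m}.\tag{12}$$

The series for $\psi'$ shows that the fourth cumulant of $\log Y_j$ satisfies
$$\psi'''(a_j)-\psi'''(2a_j)\le12\sigma_j^2/a_j^2\le16\sigma_j^4 .$$
So every $X_k-X_m$ has fourth moment at most 19 times its squared variance. Hölder's inequality then gives $\Pr[X_k\ge X_m]\ge c$, and consequently
$$\Pr[X_k\ge X_m,\ Y_{k+1}\ge\tfrac12]\ge c\qquad(k\ge m\ge0).\tag{13}$$

If $r_1=\infty$, then (12), (13) with $m=0$, and the averaging bound show that $f(U)\notin\mathscr L$. The series (11) also diverges, since $\sum\sigma_m^2/v_m=\infty$. If some $r_m=0$, then $f$ is bounded and (11) converges. So assume $0<r_m<\infty$ for all $m$.

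Let $h(t)=h_m:=\log(1/r_m)$ on $(v_{m-1},v_m]$, and let $\lambda(t)=\max\{2,h(t)/\sqrt t\}$. Both $h$ and $\sqrt t\,\lambda$ are nondecreasing. Multiplying $\lambda$ by $1+O(t^{-\eta})$, with $\eta>0$, does not affect the convergence of $I(\lambda)$. Indeed, the integrand changes by a bounded factor where $\lambda\le\log t$, and is $O(t^{-2})$ elsewhere. By (10), therefore, (11) is equivalent to $I(\lambda)<\infty$.

Following Strassen (1967), we use the Skorokhod embedding [Billingsley (1986), Section 37]. It gives, in distribution, $X_m=W(\tau_1+\dots+\tau_m)$, where the $\tau_j$ are independent, $\mathrm E\tau_j=\sigma_j^2$ and $\mathrm E\tau_j^2\le4\mathrm E(X_j-X_{j-1})^4$. By (10),
$$\sum_j\frac{\operatorname{var}\tau_j}{v_j^{2-\delta/2}}\le C\sum_j\frac{\sigma_j^2}{v_j^{1+\delta/2}}<\infty .$$
Kronecker's lemma gives $\tau_1+\dots+\tau_m-v_m=o(v_m^{1-\delta/4})$ almost surely. The oscillation of $W$ within distance $t^{1-\delta/4}$ of $t$ is almost surely $O(t^{1/2-\delta/8}\log t)$. Hence, with $\eta=\delta/10$, almost surely for all large $m$,
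$$|X_m-W(t)|\le t^{1/2-\eta}\qquad(v_{m-1}<t\le v_m).\tag{14}$$

Suppose $I(\lambda)=\infty$. Apply Lemma 2(i) to $\lambda+t^{-\eta}$. By (14), $X_m\ge h_m$ infinitely often with some probability $p>0$. Fix $n$ and condition on $m$ being the first index from $n$ on with $X_m\ge h_m$. Then
$$\sum_{k\ge n}\nu_ke^{X_k}Y_{k+1}\ge\frac12\sum_{k\ge m}\frac{\nu_k}{r_m}\,1\{X_k\ge X_m,\ Y_{k+1}\ge\tfrac12\}.$$
The indicators are independent of the conditioning event. By (13) and the averaging bound, the left side is at least $c/4$ with probability at least $pc/2$, for every $n$. So the lower series in (12) diverges with positive probability.

Suppose $I(\lambda)<\infty$. By Lemma 2(ii), $h(t)/\sqrt t\to\infty$. For large $t$ the function $h-2h^{1-2\eta}$ is nondecreasing and equals $h\cdot(1+O(t^{-\eta}))$, so Lemma 2(ii) applies to it as well. Since $t^{1/2-\eta}\le h(t)^{1-2\eta}$ eventually, (14) gives $X_m\le h_m-h_m^{1-2\eta}$ for all large $m$.

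The function $\phi(r)=r^{-1}\exp\{-(\log(1/r))^{1-2\eta}\}$ is decreasing and integrable near 0. For large $m$,
$$\nu_me^{X_m}\le(r_m-r_{m+1})\phi(r_m)\le\int_{r_{m+1}}^{r_m}\phi(r)\,dr .$$
So the upper series in (12) converges almost surely. □

With canonical partitions, $\mathscr P$ has a finite mean exactly when (11) holds both for $f(u)=\max\{G^{-1}(u),0\}$ and, by the symmetry of the tree, for $f(u)=\max\{-G^{-1}(1-u),0\}$.

### 2.4. *Rearrangements.*

For $Z\ge0$ let $Z^*=f(U)$, where $f$ is the quantile function of $Z$ under $Q$. For the trees in the next theorem, $Z^*$ is the easiest function with this distribution to integrate.

**THEOREM 4.** *Let the tree be homogeneous, and suppose that each $b_m=2a_{m+1}-a_m$ is either zero or at least 1. Then, for every measurable $Z\ge0$,*
$$\mathrm E\Big(1+\int Z\,d\mathscr P\Big)^{-2a_1}\le \mathrm E\Big(1+\int Z^*\,d\mathscr P\Big)^{-2a_1}.\tag{15}$$
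*In particular, $Z\in\mathscr L$ implies $Z^*\in\mathscr L$.*

If every $b_m$ is zero, $\mathscr P$ is a Dirichlet process, and (15) is an equality by the identity of Cifarelli and Regazzini (1990).

The proof combines two-point rearrangement, as in Baernstein and Taylor (1976), with total positivity. A function $F\ge0$ on $\mathbb R^k$ is $\mathrm{MTP}_2$ if $F(x)F(y)\le F(x\wedge y)F(x\vee y)$. This property is preserved by taking products and by integrating out variables, and $g(x-y)$ has it when $g$ is log-concave on $\mathbb R$ [Karlin and Rinott (1980)].

**PROOF.** First let $Z$ be positive and constant on the cells of level $n$. For $0\le m\le n$ and a positive vector $z$ indexed by $E^{n-m}$, let $M_m(z)$ be the integral of $z$ under $\mathscr P$ conditioned on a cell of level $m$. Put $a_0=2a_1$, $b_0=0$ and
$$F_m(z)=\mathrm E(1+M_m(z))^{-a_m}.$$

Let $\Gamma$ be $\mathrm{Gamma}(2a_{m+1})$ and let $\beta$ be $\mathrm{Beta}(a_m,b_m)$, with $\beta=1$ if $b_m=0$. Take them independent of each other and of $\mathscr P$. Then $\beta\Gamma$ is $\mathrm{Gamma}(a_m)$, so $F_m(z)=\mathrm E\exp\{-\beta\Gamma M_m(z)\}$. If $Y$ is the first split in the cell, $\Gamma Y$ and $\Gamma(1-Y)$ are independent and $\mathrm{Gamma}(a_{m+1})$. Writing $z^0,z^1$ for the two halves of $z$, we obtain
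$$F_m(z)=\mathrm E\big[F_{m+1}(\beta z^0)F_{m+1}(\beta z^1)\big].\tag{16}$$

We show by downward induction that $F_m(e^{x-y})$ is $\mathrm{MTP}_2$ in $(x,y)$, where $x$ is a vector, $y$ is a scalar and the exponential acts coordinatewise. For $m=n$ this holds because $(1+e^u)^{-a_n}$ is log-concave. If $b_m=0$, the induction step follows from (16) by taking a product. If $b_m\ge1$, the density of $-\log\beta$,
$$g(u)\propto e^{-a_mu}(1-e^{-u})^{b_m-1}1\{u>0\},$$
is log-concave, and the step follows from
$$F_m(e^{x-y})=\int F_{m+1}(e^{x^0-y'})F_{m+1}(e^{x^1-y'})\,g(y'-y)\,dy' .$$

By (16), replacing $(z^0,z^1)$ with $(z^0\wedge z^1,z^0\vee z^1)$ therefore cannot decrease $F_m$. Also, $F_{m+1}$ is invariant under the automorphisms of its tree, which act transitively on the leaves. If $\max z^0>\min z^1$, use an automorphism to put these two entries in corresponding positions, and make the replacement. This permutes the entries of $z$ and strictly increases the sum of $z^1$. After finitely many steps $\max z^0\le\min z^1$.

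A second downward induction, applied inside (16), sorts each half without decreasing $F_m$. So the increasing arrangement maximizes $F_m$. The case $m=0$ is (15).

Rearrangement is a contraction in $L^1(Q)$, and $\mathrm E|\int(Z-Z')\,d\mathscr P|\le\int|Z-Z'|\,dQ$. Hence (15) extends to integrable $Z\ge0$. It extends to all $Z\ge0$ by monotone convergence, since $(Z\wedge k)^*=Z^*\wedge k$. If $Z\in\mathscr L$, the left side of (15) is positive, so $\int Z^*d\mathscr P$ is finite with positive probability. □

**COROLLARY.** *Let the tree be homogeneous, with $\sum1/a_m=\infty$ and $2a_{m+1}\ge a_m+1$ for all large $m$. Let $H$ be a distribution on $[0,\infty)$ with quantile function $f$, and consider the functions whose $Q$-distribution is $H$.*

(i) *All of them belong to $\mathscr L$ if and only if $H$ has a finite mean.*

(ii) *At least one of them belongs to $\mathscr L$ if and only if* (11) *holds.*

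**PROOF.** Eventually $a_m>1/2$, so $\sum a_m=\infty$ and (10) holds. Part (i) follows from Lemma 1 and $L^1(Q)\subset\mathscr L$. Redefining finitely many parameters backward by $a_m=2a_{m+1}$ leaves $\mathscr L$ unchanged and makes Theorem 4 applicable. Thus one of the functions belongs to $\mathscr L$ exactly when $f(U)$ does, and Theorem 3 gives (ii). □

## 3. Examples

### 3.1. *Geometric parameters.*

Let $a_m=c\rho^{-m}$. If $\rho<1$, then $\mathscr L=L^1(Q)$. If $\rho>1$, the sequence is lacunary and $2^{n(t)}\asymp t^{\log2/\log\rho}$ for large $t$. So $a_m=c4^{-m}$ requires a finite integral of $\{\log(1+|Z|)\}^{1/2}$, and $a_m=c2^{-m/2}$ requires one of $\{\log(1+|Z|)\}^2$. Between them lies the Dirichlet process, $a_m=c2^{-m}$. The only value of $\rho$ for which no moment criterion exists is $\rho=1$.

### 3.2. *Constant parameters.*

Let $a_m=a$, and put
$$\mu=\psi(2a)-\psi(a),\qquad\sigma^2=\psi'(a)-\psi'(2a),\qquad p_a=\frac{\log2}{\mu}<1 .$$
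For two of the values Lavine uses, $p_1=\log2\approx0.693$ and $p_2=\frac65\log2\approx0.832$.

Use the canonical partitions of a distribution on $(0,\infty)$ with $1-G(x)\asymp x^{-p}$ for large $x$, so that $q_m\asymp2^{m/p}$. If $p>p_a$, then $r_m$ decays geometrically and (11) holds. If $p\le p_a$, summation by parts gives $r_m=\infty$. So the mean of $\mathscr P$ is finite exactly when $p>p_a$.

Away from $p_a$ this could be obtained from the strong law of large numbers, but Theorem 3 also resolves the boundary. Suppose that for large $m$
$$\log q_m=\mu m-\beta\sqrt{2\sigma^2m\log\log m},\qquad\beta>0 .$$
The terms of (11) are then of order $m^{-1}(\log m)^{-\beta^2}\sqrt{\log\log m}$. The mean is finite exactly when $\beta>1$.

For $a\ge1$, the whole class $\mathscr L$ satisfies
$$L^1(Q)\subset\mathscr L\subset L^{p_a}(Q).$$
To see the second inclusion, let $0\le Z\in\mathscr L$. By the corollary, (11) holds for its quantile function. As in the proof of Theorem 3, $\lambda_m\to\infty$, so $\nu_m\le r_m\le e^{-\sqrt m}$ eventually. Since $e^{\mu p_a}=2$,
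$$\int Z^{p_a}\,dQ\le q_1^{p_a}+\sum_m2^{-m}(q_{m+1}-q_m)^{p_a}=q_1^{p_a}+\sum_m\nu_m^{p_a}<\infty .$$
The exponent 1 cannot be lowered, by Lemma 1. The power tails above show that $p_a$ cannot be raised.

### 3.3. *A Cauchy predictive distribution.*

Let $G$ be Cauchy, with canonical partitions and $a_m=cm^\gamma$. Here $q_{m+1}-q_m\asymp2^m$. If $\gamma>1$, which includes Lavine's suggested choice $a_m=m^2$, Theorem 1 shows that $\mathscr P$ almost surely has no mean. If $\gamma<1$, then $\lambda_m$ grows at least like a positive power of $m$, and $\mathscr P$ almost surely has a finite mean.

If $\gamma=1$, the expansion $\psi(2a)-\psi(a)=\log2+1/(4a)+O(a^{-2})$ gives $\nu_m\asymp m^{-1/(4c)}$, while $v_m\asymp\log m$. For $c\ge1/4$ we have $r_m=\infty$. For $c<1/4$ we have $\lambda_m\asymp\sqrt{v_m}$, and (11) holds. Thus the tree with $a_m=cm$ has a finite mean exactly when $c<1/4$, although its predictive distribution is the same Cauchy distribution for every $c$.
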